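# The asymptotic cost, at the normal law, of validity for scale mixture errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider equivariant confidence sets for a location parameter that have coverage at least $1-2\alpha$ for all independent errors from a given class. We determine asymptotically how much longer than Student's interval they must be, in expectation, when the errors are normal. Let $z=\Phi^{-1}(1-\alpha)>0$. (i) For *symmetric* errors, and for symmetric unimodal errors, the least relative excess is $\{z^2(z^2-3)^2+o(z^6)\}/(12n^3)$. This holds uniformly for $z_0\le z\le n^{3/8-\rho}$, with $z_0,\rho>0$ fixed. At $z=\sqrt3$ the excess is asymptotic to $276/(5n^5)$. (ii) For *Gaussian scale mixtures* the excess is known to vanish when $z\ge\sqrt3$. We prove that for fixed $z<\sqrt3$ it is asymptotically as large as in (i). Every other scale mixture class containing the normal law has an excess of exact order $n^{-3}$ at each fixed $z\ne\sqrt3$. At fixed levels, corresponding results hold for the maximin power of arbitrary tests.

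## 1. Introduction

In 1935 Fisher [6] reanalyzed Darwin's plant data by running through all changes of sign. Without assuming normality, he obtained almost the answer given by Student's test. Székely [15] took another route. He kept Student's statistic and characterized its smallest valid critical values for symmetric errors and, with Bakirov [2], for Gaussian scale mixtures. These values can be costly when the errors happen to be normal. In large samples his 80% interval for Gaussian scale mixtures is 8% longer than Student's, and his 95% interval for symmetric errors is at least 14% longer.

In this paper we ask how far these procedures can be improved when the statistic is also free to vary.

Let $X_i=\mu+\xi_i$, $i=1,\dots,n$, where the errors are independent and their laws, not necessarily equal, belong to a class $M$. For a symmetric cdf $F$, the class $M(F)$ consists of the laws of $s\eta$, where $\eta\sim F$ and $s\ge0$ is independent of $\eta$. Normal, uniform and coin flipping $\eta$ give the Gaussian scale mixtures $G$, the symmetric unimodal laws $U$, and all symmetric laws $S$. Writing $N$ for the model of i.i.d. centered normal errors, we have $N\subset G\subset U\subset S$.

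Let $0<\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$, and let $\varphi=\Phi'$. We use two criteria.

* An equivariant, possibly randomized, confidence set excludes $\mu$ with probability $\chi(X_1-\mu,\dots,X_n-\mu)$, where $\chi(tx)=\chi(x)$ for $t\neq0$. Among such sets with coverage at least $1-2\alpha$ throughout $M$, let $\ell_n^M$ be the infimum of the expected Lebesgue measure under standard normal errors.
* Among all tests of $\mu=0$ with level at most $\alpha$ throughout $M$, let $\beta_n^M(\theta)$ be the supremum of the least power against i.i.d. normal observations with mean $\theta\sigma/\sqrt n$ and variance $\sigma^2$, $\sigma>0$. Here $\theta>0$.

The closest earlier results are the following. Lehmann and Stein [12] established optimality of permutation tests against normal alternatives for fully nonparametric hypotheses. Hoeffding [8] proved that Fisher's test has the limiting power of Student's. Albers, Bickel and van Zwet [1] showed that its deficiency, in the sense of Hodges and Lehmann [7], tends to zero, so that the loss of power is $o(1/n)$. We find the first nonzero term of this loss. The theorem of Bakirov and Székely [2] shows that $G$ costs nothing when $z\ge\sqrt3$; see also Ibragimov and Müller [9]. We know of no earlier sharp bound over all tests for $U$, or for $G$ below $\sqrt3$. Later tail inequalities, such as that of Pinelis [13], concern critical values of Student's statistic only.

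Both criteria reduce to one problem. From now on $P$ and $E$ refer to a standard normal vector $Z$. Put
$$R=|Z|,\qquad u=Z/R,\qquad W=u_1+\dots+u_n .$$
Student's statistic is an increasing function of $W$, and $W$ has density
$$f_n(w)=c_n(1-w^2/n)^{(n-3)/2},\qquad |w|<\sqrt n,$$
where $c_n\to(2\pi)^{-1/2}$. Student's one-sided test is $\psi_t=1\{W>a\}$, with $P(W>a)=\alpha$. Shifting every $Z_i$ by $\mu$ multiplies the density of $u$ by $L_\mu(W)$, where
$$L_\mu(w)=e^{-n\mu^2/2}Ee^{\mu Rw},\qquad \int_{\mathbb R} L_\mu(w)\,d\mu=\sqrt{\frac{2\pi}n}\,L_*(w),\qquad L_*(w)=\Big(1-\frac{w^2}n\Big)^{-n/2}. \tag{1.1}$$

Call a test $\psi$ *$M$-valid* if it is invariant under positive scaling and has level at most $\alpha$ for all i.i.d. errors with an absolutely continuous law in $M$. Our lower bounds need only this weak form of validity. For a nonnegative nondecreasing weight $L$, define
$$\Delta(\psi)=E\{(\psi_t-\psi)L(W)\}. \tag{1.2}$$

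For power, take $L=L_{\theta/\sqrt n}$. Then $\Delta(\psi)$ is the power lost relative to Student's test. Invariance is no restriction, by the Hunt–Stein argument [11, Chapter 8]. Indeed, for any test $\psi$, a weak\* limit of $(2T)^{-1}\int_{-T}^T\psi(e^sx)\,ds$ has an invariant version. It keeps the level at absolutely continuous laws and does not decrease the least power.

For length, take $L(w)=L_*(\max(w,0))$ and $\psi=\chi1\{W>0\}$, which is $M$-valid by symmetry. By Fubini's theorem, as in Pratt [14], the expected length is $\sqrt{2\pi/n}\,E\{(1-\chi)L_*(W)\}$. It therefore exceeds Student's by $2\sqrt{2\pi/n}\,\Delta(\psi)$.

The Neyman–Pearson lemma gives $\Delta(\psi)\ge0$ in both cases. Thus $\ell_n^N$ and $\beta_n^N$ are attained by Student's procedures.

## 2. Symmetric errors: the cost of changing signs

Let $\mathcal A$ be generated by $|Z_1|,\dots,|Z_n|$. Given $\mathcal A$, the variable $W$ is distributed as $\sum\varepsilon_i|u_i|$ with independent fair signs $\varepsilon_i$. Put
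$$c=\inf\{w:P(W>w\mid\mathcal A)\le\alpha\}\ge0.$$
Fisher's test $\psi^*$ rejects when $W>c$, and randomizes at $W=c$ to have conditional level $\alpha$. This rule is defined for every data vector (set $W=0$ at the origin), and it has level $\alpha$ for all independent symmetric errors. Fisher's confidence set corresponds to $\chi(x)=\psi^*(x)+\psi^*(-x)$.

Write
$$e_n(z)=\frac{z^2(z^2-3)^2}{12n^3}.$$

**Theorem 2.1.** *Let $M=S$ or $M=U$, and let $n\to\infty$.*

(i) *For fixed $z_0,\rho>0$, uniformly in $z_0\le z\le n^{3/8-\rho}$,*
$$\ell_n^M/\ell_n^N=1+e_n(z)+o(z^6n^{-3}).$$

(ii) *For fixed $z,\theta>0$,*
$$\beta_n^N(\theta)-\beta_n^M(\theta)=\theta\varphi(z-\theta)\,e_n(z)+o(n^{-3}).$$

(iii) *For $z=\sqrt3$, both formulae hold with $276/(5n^5)$ in place of $e_n(z)$ and with remainders $o(n^{-5})$.*

*Fisher's procedures attain all these expansions.*

We first fix notation. We may assume $\rho\le1/24$. By passing to subsequences, we may also assume $z\to z_\infty\in[z_0,\infty]$. Let $H_k$ be the monic Hermite polynomials. For functions on the line, inner products and norms are those of $L^2(\varphi)$, so $\|H_k\|^2=k!$. Two cases will be treated together:
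$$\begin{aligned}
\text{(A)}\quad & b=z^3n^{-3/2}, & g&=-\tfrac1{12}(1-3z_\infty^{-2})H_4, & \|g\|^2&=\tfrac16(1-3z_\infty^{-2})^2;\\
\text{(B)}\quad & z=\sqrt3,\ \ b=n^{-5/2}, & g&=-\sqrt3\,(H_4+\tfrac2{15}H_6), & \|g\|^2&=\tfrac{552}5 .
\end{aligned}$$
Put
$$l=\log n,\qquad r=bn^{2\rho},\qquad f=f_n(a),\qquad m=L'(a).$$
Then $(z+l)r\to0$ and $n^{-3}=o(b)$. The formula for $f_n$ gives $a\sim z$ and $f=e^{-O(z^2)}$, and its log-concavity gives $\alpha=O(f)$.

We use the power weight only for fixed $z$ and $\theta$. It then converges to $e^{\theta w-\theta^2/2}$, locally uniformly together with its derivative. Both weights therefore satisfy
$$L(a)f\asymp1,\qquad mf\asymp z,\qquad L'(w)\sim m\ \text{ uniformly for }|w-a|\le r, \tag{2.1}$$
and $L\le CL_*$ on $[0,\sqrt{2\log(1/\alpha)}]$.

For power, $mf\to\theta\varphi(z-\theta)$. For length, $mf\sim z/\sqrt{2\pi}$ and $\ell_n^N\sim2z/\sqrt n$, so
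$$\text{relative excess length}=(1+o(1))\,\Delta(\psi)/(mf). \tag{2.2}$$

The first lemma lets us discard exceptional events even when $\alpha$ is very small.

**Lemma 2.2.** *Let $w_n=n^{3/8}/4$ and $Y=E\{L_*(W)1\{0\le W\le w_n\}\mid\mathcal A\}$. Then*
$$\|Y\|_2=O(n),\qquad \|P(W\ge a-r\mid\mathcal A)\|_2=O(nf).$$

*Proof.* The variable $Y_\mu=E\{L_\mu(W)\mid\mathcal A\}$ is the likelihood ratio of $(|u_1|,\dots,|u_n|)$ under a shift by $\mu$. The law of this vector is unchanged if we replace the observations $\mu+Z_i$ by $(\mu\varepsilon_i+Z_i)/\sqrt{1+\mu^2}$.

Put $\tau=\mu/\sqrt{1+\mu^2}$. Each new observation has a bounded density with respect to the standard normal law. The mean of $H_k$ under it is $\tau^kEH_k(\varepsilon_1)$, which vanishes for odd $k$ and for $k=2$. Jensen's inequality and Parseval's identity give
$$EY_\mu^2\le\Big(1+\sum_{k=4,6,\dots}\frac{\tau^{2k}H_k(1)^2}{k!}\Big)^n\le(1+C\mu^8)^n=O(1),\qquad|\mu|\le n^{-1/8}.$$

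For $0\le w\le w_n$, normalize the measure $e^{-n\mu^2/2+\mu Rw}\,d\mu\,P(dR)$. Under it, $R^2(1-w^2/n)$ is chi-square with $n$ degrees of freedom. Given $R$, the variable $\mu$ is normal with mean $Rw/n$ and variance $1/n$. Hence, for large $n$, at least half of the integral in (1.1) comes from $|\mu|\le n^{-1/8}$. It follows that
$$Y\le C\sqrt n\int_{|\mu|\le n^{-1/8}}Y_\mu\,d\mu,$$
which proves the first bound.

Hoeffding's inequality gives
$$P(W\ge a-r\mid\mathcal A)\le Y/L_*(a-r)+e^{-w_n^2/2}.$$
Since $L_*(a-r)\asymp1/f$ and $z=o(w_n)$, the second bound follows. □

The conditional law of $W$ is discrete, but for most samples it is smooth on the scale we need. The smoothing effect of random coefficients is used in [1], in Klartag and Sodin [10], and in Beckedorf and Rohde [3]. The conditional Edgeworth correction goes back at least to Efron [4].

**Lemma 2.3.** *Let $p=P(W>a\mid\mathcal A)$ and $V=(p-\alpha)/(fb)$. There is an event $\Omega\in\mathcal A$, with $P(\Omega^c)=O(n^{-k})$ for every $k$, such that uniformly on $\Omega$ and over intervals $I\subset[a-r,a+r]$,*
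$$P(W\in I\mid\mathcal A)=f\{(1+o(1))|I|+O(n^{-9})\}. \tag{2.3}$$
*Moreover, $|V|\le Cn^\rho$ on $\Omega$, and*
$$\Big\|V1_\Omega-n^{-1/2}\sum_i g(Z_i)\Big\|_2\to0. \tag{2.4}$$

*Proof.* *The event.* For even $k$ put $Q_k=\sum u_i^k$ and $M_k=n^{-1}\sum Z_i^k$, so that $n^{k/2-1}Q_k=M_k/M_2^{k/2}$. Every fixed moment of $\sqrt n(M_k-EM_k)$ and of $1/M_2$ is bounded for large $n$. By Taylor's formula, the same holds for $n^{(k-1)/2}(Q_k-EQ_k)$. It also gives, with errors tending to zero in mean square,
$$\begin{aligned}
n^{3/2}(Q_4-EQ_4)&\approx n^{-1/2}\textstyle\sum H_4(Z_i),\\
n^{5/2}(Q_6-EQ_6)&\approx n^{-1/2}\textstyle\sum(H_6+15H_4)(Z_i),\\
n^{5/2}(Q_4^2-EQ_4^2)&\approx 6n^{-1/2}\textstyle\sum H_4(Z_i).
\end{aligned}\tag{2.5}$$
Let $\Omega$ be the event that
$$\max_i|u_i|\le l/\sqrt n,\qquad |Q_k-EQ_k|\le n^{\rho-(k-1)/2}\quad(k=4,6,8,10),$$
and
$$\int_{l\le|y|\le n^{11}}\prod_i\big(1-\tfrac12\sin^2(yu_i)\big)^{1/2}dy\le n^{-20}. \tag{2.6}$$

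By Gaussian tail bounds and the moment bounds above, the first two conditions fail with probability smaller than any power of $n$. So does the condition $\sqrt n/2\le R\le2\sqrt n$. When the latter holds, substitute $y=Rs$ in (2.6), and enlarge the range to $l/(2\sqrt n)\le|s|\le n^{11}$. On this range,
$$E\prod_i\big(1-\tfrac12\sin^2(sZ_i)\big)^{1/2}\le\Big(1-\frac{1-e^{-2s^2}}8\Big)^n\le e^{-l^2/C}.$$
Markov's inequality now proves the assertion about $P(\Omega^c)$.

*The generating function.* Work on $\Omega$, and put $\Psi(\zeta)=\prod\cosh(\zeta u_i)$. Write $\log\cosh\zeta=\sum\gamma_k\zeta^k$ near zero, where $\gamma_2=1/2$, $\gamma_4=-1/12$ and $\gamma_6=1/45$. Define the nonrandom polynomial
$$K(\zeta)=\zeta^2/2+\sum_{k=4,6,8,10}\gamma_k(EQ_k)\zeta^k .$$
For $|\zeta|\le n^{3/8}$ we have $K''(\zeta)=1+O(|\zeta|^2/n)$. Hence there is a real $x\sim z$ with $K'(x)=a$. Put
$$B=e^{K(x)-xa}/\sqrt{2\pi},\qquad q=Q_4-EQ_4.$$
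For $\zeta=x+iy$ with $|y|\le l$,
$$e^{K(\zeta)-\zeta a}=\sqrt{2\pi}\,Be^{-y^2/2}\{1+O(l^2n^{-1/4})\}, \tag{2.7}$$
$$\log\Psi(\zeta)-K(\zeta)=-q\zeta^4/12+O(|\zeta|^6n^{\rho-5/2})=o(1). \tag{2.8}$$
In (2.8), the terms of degree above ten contribute $O\big(|\zeta|^6Q_6(l\,n^{-1/8})^6\big)$, which is within the stated error.

*Inversion.* Let $\widetilde W=W+n^{-10}Z_0$, where $Z_0$ is an independent standard normal variable. Its conditional density ($j=0$) and conditional upper tail ($j=1$) are
$$J_j(w)=\frac1{2\pi}\int_{\mathbb R}\Psi(\zeta)\,e^{n^{-20}\zeta^2/2-\zeta w}\,\zeta^{-j}\,dy .$$
For all real $y$ and large $n$,
$$\frac{|\Psi(\zeta)|^2}{\Psi(x)^2}=\prod_i\Big(1-\frac{\sin^2(yu_i)}{\cosh^2(xu_i)}\Big)\le\prod_i\big(1-\tfrac12\sin^2(yu_i)\big).$$
Use (2.6) for $l\le|y|\le n^{11}$, and the Gaussian factor for larger $|y|$. For $|w-a|\le2r$ we obtain
$$J_j(w)=\frac1{2\pi}\int_{-l}^l\Psi(\zeta)e^{-\zeta w}\zeta^{-j}\,dy+O(Bn^{-15}). \tag{2.9}$$

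Since $(z+l)r\to0$, equations (2.7)–(2.9) show that $J_0(w)\sim B$ uniformly in this range. Also $|\widetilde W-W|\le n^{-9}$, except with probability at most $2e^{-n^2/2}$. This proves (2.3) with $B$ in place of $f$, and it shows that $p=J_1(a)+O(Bn^{-9})$.

Take expectations with $I=[a-r,a+r]$. The unconditional probability is asymptotic to $2rf$, and by Lemma 2.2 the event $\Omega^c$ contributes $o(rf)$. Thus $B\sim f$, and (2.3) follows.

*Case* (A). Exponentiating (2.8) gives
$$\Psi(\zeta)e^{-K(\zeta)}=1-q\zeta^4/12+O\big(|\zeta|^6n^{\rho-5/2}+|\zeta|^8n^{2\rho-3}\big).$$
Insert this in (2.9), and use (2.7) and $E(x+iZ_0)^3=H_3(x)$. For a nonrandom $p_0$,
$$p=p_0+B\{-H_3(x)q/12+o(b)\}.$$
Indeed, the errors inside the braces, divided by $b$, are
$$O\big(l^2n^{\rho-1/4}+z^2n^{\rho-1}+z^4n^{2\rho-3/2}\big)=o(1).$$
Since $Ep=\alpha$, Lemma 2.2 gives $E\{(p-\alpha)1_\Omega\}=o(fb)$. Also $E(q1_\Omega)=o(n^{-3/2})$. Hence $p_0=\alpha+o(fb)$. As $H_3(x)/z^3\to1-3z_\infty^{-2}$, both claims about $V$ follow from (2.5) and the definition of $\Omega$.

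*Case* (B). Now $x$ is bounded, and for $|y|\le l$,
$$\Psi(\zeta)=e^{\zeta^2/2}\Big\{1-\frac{Q_4\zeta^4}{12}+\frac{Q_6\zeta^6}{45}+\frac{Q_4^2\zeta^8}{288}+O(|\zeta|^{12}n^{-3})\Big\}.$$
Termwise inversion in (2.9) yields
$$p=1-\Phi(a)+\varphi(a)\Big\{-\frac{H_3(a)}{12}Q_4+\frac{H_5(a)}{45}Q_6+\frac{H_7(a)}{288}Q_4^2\Big\}+O(n^{-3}).$$
Since $H_3(\sqrt3)=0$, taking expectations gives $\Phi(a)-\Phi(\sqrt3)=O(|a-\sqrt3|/n+n^{-2})$. Thus $a=\sqrt3+O(n^{-2})$.

Subtract the expectation, and use $H_5(\sqrt3)=-6\sqrt3$ and $H_7(\sqrt3)=48\sqrt3$. We get
$$p-\alpha=\sqrt3\,\varphi(\sqrt3)\Big\{-\frac2{15}(Q_6-EQ_6)+\frac16(Q_4^2-EQ_4^2)\Big\}+O(n^{-3}).$$
Again (2.5) and the definition of $\Omega$ give the claims about $V$. □

**Lemma 2.4.** *Fisher's test satisfies $\Delta(\psi^*)\le mfb^2\{\tfrac12\|g\|^2+o(1)\}$.*

*Proof.* Put $D=\psi_t-\psi^*$. This difference has mean zero and vanishes unless $W$ lies between $a$ and $c$. Thus
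$$\Delta(\psi^*)=E\{|D|\,|L(W)-L(a)|\}.$$

On $\Omega$ we have $|p-\alpha|=o(fr)$. Hence (2.3) gives $|c-a|\le r$, and then
$$|c-a|=(1+o(1))\,b|V|+O(n^{-9}).$$
By (2.1) and (2.3), the conditional loss on $\Omega$ is at most
$$(1+o(1))\,mf\int_0^{|c-a|}\{|c-a|-y+O(n^{-9})\}\,dy .$$
By (2.4), its expectation over $\Omega$ is at most $mfb^2\{\frac12\|g\|^2+o(1)\}$.

For every sample, Hoeffding's inequality gives $c\le\sqrt{2\log(1/\alpha)}$, which is at most $w_n$ for large $n$. The conditional loss is therefore always at most $CY+L(a)\alpha$. By Lemma 2.2, the event $\Omega^c$ contributes $O(n)P(\Omega^c)^{1/2}=o(mfb^2)$. □

We come to the lower bound. Bounding power through a chosen null distribution is a classical device; see [11, Section 3.8] and Elliott, Müller and Watson [5]. Here we combine the normal law with a contiguous perturbation of it. The perturbation is needed with one sign only, which is essential for Gaussian scale mixtures.

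**Lemma 2.5.** *Fix an even integer $k\ge16/\rho$. Let $h$ be even, with $Eh(Z_1)=0$, $Eh(Z_1)^k<\infty$ and $\langle g,h\rangle>0$. Suppose that $\varphi(1+th)$ is the density of a law in $M$ for all sufficiently small $t\ge0$. Then, uniformly over $M$-valid tests,*
$$\Delta(\psi)\ge mfb^2\Big\{\frac{\langle g,h\rangle^2}{2\|h\|^2}-o(1)\Big\}.$$

*Proof.* Fix $t>0$ and put
$$\Lambda=\prod_i\{1+tn^{-1/2}h(Z_i)\}.$$
For large $n$ this is an $\mathcal A$-measurable likelihood ratio of i.i.d. errors from $M$. Binomial expansion gives
$$E\Lambda^k=O(1),\qquad E(\Lambda-1)^2\to v:=e^{t^2\|h\|^2}-1 .$$
Also $E\{\Lambda\,n^{-1/2}\sum g(Z_i)\}=t\langle g,h\rangle$.

Let $D=\psi_t-\psi$. Validity implies $ED\ge0$ and
$$E(D\Lambda)\ge E\{(p-\alpha)\Lambda\}=fb\{t\langle g,h\rangle+o(1)\}. \tag{2.10}$$
Here we used (2.4) on $\Omega$, and Lemma 2.2 with Hölder's inequality on $\Omega^c$.

Put $\tau=t\langle g,h\rangle/v$ and $\lambda=\tau mb$. By (2.1), $\lambda\le L(a)$ for large $n$. Write $d=L(W)-L(a)$. Then
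$$\Delta(\psi)=\lambda E(D\Lambda)+(L(a)-\lambda)ED-E\{D[\lambda(\Lambda-1)-d]\}.$$
Now $0\le D\le1$ on $\{W>a\}$, and $-1\le D\le0$ elsewhere. Therefore
$$\Delta(\psi)\ge\lambda E(D\Lambda)-E\Gamma, \tag{2.11}$$
where
$$\Gamma=[\lambda(\Lambda-1)-d]_+1\{W>a\}+[\lambda(1-\Lambda)+d]_+1\{W\le a\}$$
does not depend on $\psi$.

On $\Omega'=\Omega\cap\{\Lambda\le n^\rho\}$ we have $\lambda|\Lambda-1|=o(mr)$. There $\Gamma$ vanishes unless $|W-a|\le r$ and $W$ lies on the side of $a$ given by the sign of $\Lambda-1$. Let $m'\sim m$ be the minimum of $L'$ on $[a-r,a+r]$. By (2.3), on $\Omega'$,
$$E(\Gamma\mid\mathcal A)\le f\int_0^{\lambda|\Lambda-1|}\Big\{(1+o(1))\frac y{m'}+O(n^{-9})\Big\}dy .$$
Hence $E(\Gamma1_{\Omega'})\le mfb^2\{\tau^2v/2+o(1)\}$.

Since $\Lambda\ge0$ and $\lambda=o(mr)$, for large $n$ we have $\Gamma\le\lambda(1+\Lambda)1\{W\ge a-r\}$ for every sample. Markov's inequality gives $P(\Omega'^c)=O(n^{-16})$. By Hölder's inequality and Lemma 2.2,
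$$E(\Gamma1_{\Omega'^c})\le\lambda\,O(nf)\,\|1+\Lambda\|_4\,P(\Omega'^c)^{1/4}=O(mfb\,n^{-3})=o(mfb^2).$$

Substituting these bounds and (2.10) in (2.11) gives
$$\frac{\Delta(\psi)}{mfb^2}\ge\frac{t^2\langle g,h\rangle^2}{2(e^{t^2\|h\|^2}-1)}-o(1).$$
Let $n\to\infty$ and then $t\downarrow0$. □

*Proof of Theorem 2.1.* Let $h=h_0-Eh_0(Z_1)$, where $h_0$ is smooth, even and compactly supported in $\mathbb R\setminus\{0\}$. For small $t$, the function $\varphi(1+th)$ is a positive density. Its derivative
$$\varphi(x)\{-x(1+th(x))+th'(x)\}$$
is negative for $x>0$, so its law belongs to $U$.

Such functions $h$ are dense among the even mean-zero functions in $L^2(\varphi)$. If $g\ne0$, apply Lemma 2.5 and let $h\to g$. If $g=0$, use $\Delta\ge0$. In either case every $U$-valid test satisfies
$$\Delta(\psi)\ge mfb^2\{\tfrac12\|g\|^2-o(1)\}.$$
By Lemma 2.4, Fisher's test attains this bound, and it is valid throughout $S$. It remains to use (2.2), the limit of $mf$ for the power weight, and the values of $b$ and $\|g\|^2$ in (A) and (B). □

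**Remark 1.** Length is proportional to $n^{-1/2}$ to first order, so a small relative excess $e$ corresponds to $2ne$ additional observations. On this scale the leading cost of symmetry is $z^2(z^2-3)^2/(6n^2)$ observations. It tends to zero at fixed levels, but it is unbounded when $n^{1/3}\ll z\le n^{3/8-\rho}$. Assuming unimodality does not reduce the leading term.

## 3. Gaussian scale mixtures: the threshold for all tests

Bakirov and Székely [2] proved that, for every $n\ge2$, Student's two-sided test keeps its level under independent centered normal errors with arbitrary variances, provided this level is at most $2\Phi(-\sqrt3)$. See also [9, Theorem 1]. Conditioning on the scales and using symmetry, we get
$$\ell_n^G=\ell_n^N,\qquad\beta_n^G=\beta_n^N\qquad\text{for }z\ge\sqrt3. \tag{3.1}$$
One might hope to lower this threshold by choosing another statistic. The next theorem rules this out in large samples. Below $\sqrt3$, knowing that the errors are Gaussian scale mixtures does not even improve the leading constant obtained from symmetry alone.

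**Theorem 3.1.** *For fixed $z_0>0$, uniformly in $z_0\le z\le\sqrt3$,*
$$\frac{\ell_n^G}{\ell_n^N}=1+\frac{z^2(3-z^2)^2+o(1)}{12n^3}.$$
*For fixed $0<z<\sqrt3$ and $\theta>0$,*
$$\beta_n^N(\theta)-\beta_n^G(\theta)\sim\theta\varphi(z-\theta)\,\frac{z^2(3-z^2)^2}{12n^3}.$$

*Proof.* The upper bounds follow from Theorem 2.1, since $G\subset S$. For the lower bounds we use case (A). If $z_\infty=\sqrt3$, the inequality $\Delta\ge0$ suffices. Otherwise $g$ is a positive multiple of $H_4$.

Let $\varphi_v$ be the centered normal density with variance $v$, and put
$$h_\delta=\frac{\varphi_{1-\delta}+\varphi_{1+\delta}}{2\varphi}-1 .$$
For $0\le t\le1$, the density $\varphi(1+th_\delta)$ is a Gaussian scale mixture. For small $\delta$, the function $h_\delta$ has the moment required in Lemma 2.5. The Hermite expansion
$$\frac{\varphi_{1+\delta}}\varphi=\sum_{j\ge0}\frac{\delta^j}{2^jj!}H_{2j},\qquad|\delta|<1,$$
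shows that $h_\delta/\delta^2\to H_4/8$ in $L^2(\varphi)$. Hence $\langle g,h_\delta\rangle/\|h_\delta\|\to\|g\|$. Apply Lemma 2.5 and let $\delta\downarrow0$. □

**Remark 2.** The lower bound uses only i.i.d. mixtures of three normal laws with nearly equal variances. The proof also explains the threshold. To first order, the conditional level of Student's test increases with the sample kurtosis when $z<\sqrt3$, and decreases with it when $z>\sqrt3$. Gaussian scale mixing can only increase the kurtosis.

The other way to extend (3.1) would be to enlarge the error class. Among scale mixture classes, this too is impossible at any fixed $z>\sqrt3$.

**Theorem 3.2.** *Suppose that $F$ is symmetric and not normal, and that $M=M(F)$ contains the standard normal law. For fixed $z,\theta>0$ with $z\ne\sqrt3$,*
$$\ell_n^M/\ell_n^N-1\asymp n^{-3},\qquad\beta_n^N(\theta)-\beta_n^M(\theta)\asymp n^{-3}.$$

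*Proof.* We have $G\subset M\subset S$. Only the lower bounds for $z>\sqrt3$ remain to be proved, and there $g$ is a negative multiple of $H_4$.

Represent a standard normal variable as $s\eta$, with $\eta\sim F$. Both factors are almost surely nonzero and have all moments. Rescale them so that $Es^2=E\eta^2=1$, and put $v_0=Es^4=3/E\eta^4$. Since $F$ is not normal, $s$ is not constant. The identity $E\{s^2(s^2-v_0)\}=0$ then gives $P(s^2>v_0)>0$. Choose $0<\kappa<1$ so that the event $A=\{\kappa^2s^2>v_0\}$ has positive probability.

The measure $P(s\eta\in\cdot\,,A)$ has an even density $\pi\le\varphi$. Put
$$h(x)=\frac{\kappa^{-1}\pi(x/\kappa)-\pi(x)}{\varphi(x)} .$$
This function is even, has mean zero, and satisfies $-1\le h\le1/\kappa$. Replacing $s$ by $\kappa s$ with probability $t$ on $A$ produces the density $\varphi(1+th)$. Its law therefore belongs to $M$ for $0\le t\le1$.

The polynomial
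$$T(v)=EH_4(\sqrt v\,\eta)=v^2E\eta^4-6v+3$$
is strictly increasing for $v>v_0$. Consequently
$$\langle H_4,h\rangle=E\{1_A[T(\kappa^2s^2)-T(s^2)]\}<0.$$
Thus $\langle g,h\rangle>0$, and Lemma 2.5 completes the proof. □

Table 1 compares the Gaussian scale mixture intervals of [15] with the best equivariant ones. Its third column is computed from the quantiles given in [15].

TABLE 1
*Expected length under normal errors, relative to Student's interval*

| $1-2\alpha$ | $z$ | Limiting ratio in [15] for $G$ | $\lim n^3(\ell_n^G/\ell_n^N-1)$ | Same limit for $U$ and $S$ |
|---:|---:|---:|---:|---:|
| 0.75 | 1.150 | 1.14 | 0.310 | 0.310 |
| 0.80 | 1.282 | 1.08 | 0.252 | 0.252 |
| 0.90 | 1.645 | 1.003 | 0.020 | 0.020 |
| 0.95 | 1.960 | 1 | 0 | 0.227 |
| 0.99 | 2.576 | 1 | 0 | 7.305 |

**Remark 3.** Validity is required in finite samples, but the costs are asymptotic and are evaluated at normal errors. We make no claim about the accuracy of the expansions for small $n$, where the discreteness of Fisher's test matters.
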